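# The price of the quantile property in joint quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A family of estimated conditional quantiles should be accurate, should not cross, and should leave the prescribed proportion of observations below each curve. We determine, up to a universal constant, how much accuracy the last two requirements cost. Take any quantile regressor, any $d$-dimensional space of covariate reweightings and $n$ further observations of a bounded response. We construct randomized predictions that never cross and whose coverage on a new observation equals the nominal level exactly, at every level and under every reweighting in the space. Their integrated pinball risk exceeds that of the original regressor by $O(d/n)$. There is no logarithmic factor and no other assumption on the regressor, the covariates or the conditional distribution. A matching lower bound holds for every such space, even if crossing is allowed.

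## 1 Introduction

Let $(X,Y)$ be a pair of random variables with $Y$ real. Quantile regression [18] describes the law of $Y$ given $X$ through curves indexed by a level $\tau\in(0,1)$. The true curves have minimal pinball risk and increase with $\tau$. In the absence of atoms they also have the *quantile property*: a proportion $\tau$ of the responses lies below the curve of level $\tau$.

Estimated curves tend to lose one of these features. Separate fits keep the quantile property on the training sample but may cross, while hard non-crossing constraints remove the guarantee of the quantile property [23]. Sangnier, Fercoq and d'Alché-Buc [22] addressed this conflict by coupling the levels through a matrix-valued kernel, which retains the quantile property and makes crossings rarer in experiments. Their work raises a basic question: if crossing is forbidden outright and the quantile property must hold on new data, how much accuracy has to be given up?

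We show that the answer is $\Theta(1/n)$ for the pinball risk integrated over all levels. It becomes $\Theta(d/n)$ when the quantile property is required under a $d$-dimensional space of reweightings, for instance within each of $d$ overlapping subpopulations. The paper contains, in this order: **i)** a description of randomized non-crossing predictions in which both coverage and loss are linear; **ii)** a distribution-free upper bound on the cost of the exact quantile property, relative to an arbitrary regressor; **iii)** a matching lower bound; **iv)** an algorithm that attains the upper bound by solving at most $n$ convex programs of polynomial size.

## 2 Problem definition

### 2.1 Quantile regression

Let $\mathcal X$ be an arbitrary input space. As in [22] the response is bounded, and we rescale it so that $Y\in(0,1]$. The pinball loss is $\ell_\tau(r)=\max(\tau r,(\tau-1)r)$. A *regressor* is a measurable family $h=(h_\tau)$ of functions $\mathcal X\to[0,1]$, which may cross. Given a probability measure $\mu$ on the levels, its risk is
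$$R_\mu(h)=\mathbb E\int\ell_\tau(Y-h_\tau(X))\,d\mu(\tau).$$

Let $p\in[1,\infty]$ be such that
$$\mu(I)\le |I|+1/p\quad\text{for every interval } I. \tag{1}$$
Every $\mu$ satisfies (1) with $p=1$. The uniform measure on the $p$ levels $(j-\frac12)/p$, used in [22] with $p=5$, satisfies it with that $p$. Lebesgue measure satisfies it with $p=\infty$. In that case we write $R$ for the risk, which for non-crossing curves is half the expected continuous ranked probability score (CRPS).

### 2.2 Multiple quantile regression

We are given a regressor $h$, fitted on separate data, and a feature map $\phi:\mathcal X\to\mathbb R^d$ whose coordinates span a space $\mathcal W$. A *procedure* receives $n$ observations and a test input $X$, and returns possibly randomized predictions $\hat q_\tau\in[0,1]$ for $\tau\in(0,1)$. We impose two requirements.

**Non-crossing.** The map $\tau\mapsto\hat q_\tau$ is always non-decreasing.

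**Exact quantile property.** Whenever the observations and the test pair $(X,Y)$ are *iid*,
$$\mathbb E\big[w(X)\,(\mathbb 1\{Y\le\hat q_\tau\}-\tau)\big]=0\quad\text{for all }\tau\in(0,1)\text{ and all integrable }w\in\mathcal W. \tag{2}$$

For $\phi\equiv1$, (2) says that $\mathbb P(Y\le\hat q_\tau)=\tau$. If $\phi$ lists the indicators of $d$ groups, it says the same within each group. In general it gives exact coverage under every covariate shift whose density ratio lies in $\mathcal W$. The expectations in (2) and in $R_\mu(\hat q)$ are over the observations, the test pair and the randomization. Randomization cannot be avoided, as a constant $Y$ shows.

The useless prediction $\hat q_\tau=\mathbb 1\{\tau\ge V\}$, with $V$ uniform, meets both requirements. The quantity of interest is therefore their *price*,
$$\Delta(n,\mathcal W)=\sup_h\ \inf_{\hat q}\ \sup_{\text{law of }(X,Y)}\ \big[R(\hat q)-R(h)\big],$$
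where the infimum is over non-crossing procedures satisfying (2).

### 2.3 Related work

Crossing can be reduced by vector-valued kernels and penalties [22, 3], and removed by shape constraints [1] or rearrangement [6]. These methods do not give (2). The out-of-sample guarantee of [22, Theorem 4.2] is unconditional, involves an artificial margin, and has an error of order $n^{-1/2}$.

Conformal predictive distributions [24, 25] are non-crossing and satisfy (2) for $\phi\equiv1$. The usual way to obtain one from a given regressor is to relabel its levels [19, 25], and this can cost a constant. For example, take two equally likely inputs. At the first, $Y$ is uniform on $(0,1]$ and $h_\tau=\tau$. At the second, $Y$ is uniform on $(0,s/2]$ and $h_\tau=s\tau$. As $n\to\infty$, relabeling replaces $\tau$ by $\max(2\tau/3,2\tau-1)$ and raises the risk by $1/192-O(s)$.

The closest result is due to Gibbs, Cherian and Candès [12], following [17]. They obtain (2) at a single level for any finite-dimensional $\mathcal W$. Each level requires its own quantile regression, so the predictions at different levels can cross.

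For online data, Ding, Gibbs and Tibshirani [10] and Liu, Dobriban and Orabona [21] combine non-crossing with unconditional long-run coverage. In [10], balancing coverage error against pinball regret gives $T^{-1/2}$ for both after $T$ rounds. Approachability gives vanishing regret under other notions of calibration [8]. These works treat adversarial streams, and their coverage is approximate at finite horizons. We are not aware of a published distribution-free $O(1/n)$ bound on $\Delta(n,\mathcal W)$, even for $\phi\equiv1$.

## 3 Rank rules for joint quantile regression

### 3.1 Joint prediction

Let $N=n+1$, let $M=2^D$ with $N\le M<2N$, and write $\mathbb N_M=\{1,\dots,M\}$. A response $y$ is encoded by its *label* $z=\lceil My\rceil\in\mathbb N_M$. A *step function* is a function on $(0,1]$ that is constant on each dyadic interval of length $1/M$.

A *rank rule* is a family $\pi=(\pi_z)_{z\in\mathbb N_M}$ of step probability densities whose distribution functions satisfy $\Pi_1\ge\dots\ge\Pi_M$. It yields the prediction
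$$q_\tau=\frac1M\,\#\{z:\Pi_z(\tau)\ge V\},\qquad V\text{ uniform on }(0,1). \tag{3}$$
This prediction never crosses, and $\mathbb P(y\le q_\tau)=\Pi_z(\tau)$ when $y$ has label $z$. Moreover,
$$\mathbb E\,\ell_\tau(z/M-q_\tau)=\frac{\tau z}{M}+\frac1M\sum_{s=1}^M\Pi_s(\tau)\,(\mathbb 1\{z<s\}-\tau). \tag{4}$$
Hence the regret at an input $x_i$,
$$r_i(\pi,z)=\int\big[\mathbb E\,\ell_\tau(z/M-q_\tau)-\ell_\tau(z/M-h_\tau(x_i))\big]\,d\mu(\tau),$$
is affine in $\pi$. It lies in $[-1,1]$.

### 3.2 Balance equation

Consider $N$ points with features $\phi_i=\phi(x_i)$ and labels $z_i$. We will give each point a random weight $\nu_i$ of mean one and a rule $\pi^i$, both computed without its own label, such that
$$\sum_{i=1}^N\nu_i\,\phi_i\,\big(\Pi^i_{z_i}(\tau)-\tau\big)=0\quad\text{for all }\tau. \tag{5}$$
Exchangeability turns (5) into (2). With unit weights, (5) is the constraint satisfied by regression rank scores [14, 5]. For $\phi\equiv1$, it is the constraint that the free intercept induces in the dual problem of [22].

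We treat the points one at a time, and pass the imbalance created by each label on to the remaining points. This idea comes from the cube method [9] and the Gram–Schmidt walk [2, 15]. Three difficulties arise.

*The regressor may be wrong.* We choose each rule by a minimax step on a convex potential, as in game-theoretic calibration [16, 13, 11]. This reduces the analysis to labels with a known law, whose ranks are uniform.

*The transfers must leave every density non-negative.* This has to hold at all levels and for arbitrary features. We therefore split the imbalance into dyadic scales and use different transfer coefficients at each scale. Points of large leverage are damped, in the spirit of [7], and more strongly at finer scales.

*Late points are expensive.* With $m$ points left, a step costs about $d/m$, and these costs sum to $d\log N$. Weights that decay like $(m/N)^\gamma$ remove the logarithm, much as non-uniform averaging does for stochastic gradient descent [20]. The weights are implemented by making the test point slightly more likely to be drawn.

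## 4 Theoretical analysis

**Theorem 4.1** (Upper bound). *There is a universal constant $C$ with the following property. Let $n,d\ge1$, let $h$ be any regressor, let $\phi:\mathcal X\to\mathbb R^d$ be any feature map, and let $\mu$ satisfy (1). The output $\hat q$ of Algorithm 1 never crosses. If the $n$ observations and the test pair are exchangeable, then $\hat q$ satisfies (2) and*
$$R_\mu(\hat q)\le R_\mu(h)+C\left(\frac dn+\frac1p\sqrt{\frac dn}\right). \tag{6}$$
*In particular, for Lebesgue measure, $R(\hat q)\le R(h)+Cd/n$.*

*Sketch of proof (complete proof in Appendices A.1–A.4).* Equation (5) holds by an algebraic invariant. Against a known label law, one can meet the current balance target by displacing the true ranks by some $\delta$, at a cost of order $\delta^2+\delta/p$. An eighth-moment bound on the transferred imbalance controls $\delta$ and pays for the points whose densities approach zero. ∎

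Two consequences are immediate. First, any rate of convergence for the excess CRPS that is no faster than $d/n$ survives both requirements. Second, let $h$ be the estimator of [22] at the levels $(j-\frac12)/p$, clipped to $[0,1]$. Its crossing loss and its quantile deviation can both be made zero, while its pinball risk summed over the $p$ levels grows by at most $C(pd/n+\sqrt{d/n})$.

The order $d/n$ cannot be improved, even if crossing and small coverage errors are allowed.

**Theorem 4.2** (Lower bound). *Let $X$ be uniform on $d$ points $x_1,\dots,x_d$. Fix $\tau\in(0,1)$, and set $v=\tau(1-\tau)$ and $\vartheta=\sqrt{d/(n+d)}$. Suppose that, for iid data, a procedure satisfies*
$$|\mathbb P(Y\le\hat q_\tau\mid X=x_k)-\tau|\le v\vartheta/2$$
*for every $k$ and every conditional law of $Y$. If $Y$ is uniform on $(0,1]$ and independent of $X$, then*
$$\mathbb E\,\ell_\tau(Y-\hat q_\tau)-\mathbb E\,\ell_\tau(Y-\tau)\ge\frac{v^2}{50}\cdot\frac d{n+d}.$$
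*Consequently there is a universal $C'$ such that, for every $n\ge1$ and every space $\mathcal W$ of dimension $d\ge1$,*
$$\frac1{1500}\cdot\frac d{n+d}\ \le\ \Delta(n,\mathcal W)\ \le\ C'\,\frac d{n+d}.$$

*Sketch of proof (complete proof in Appendix A.5).* The prediction at $x_k$ must respond to a perturbation of the conditional law that the sample cannot reliably detect. This forces it to fluctuate, as in the constrained risk inequality of [4]. ∎

The construction also covers reweightings in a reproducing kernel Hilbert space (RKHS).

**Corollary 4.3** (Kernel reweightings). *Let $k$ be a bounded kernel and $d\le N$. Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(k(X_i,X_j)/N)$ on the $N$ inputs. Run Algorithm 1 using as features the constant and the $d-1$ leading eigenvectors. For exchangeable data, $\hat q$ never crosses, satisfies (6), and has $\mathbb P(Y\le\hat q_\tau)=\tau$. Moreover, for all $\tau$ and all $w$ in the RKHS of $k$,*
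$$\big|\mathbb E[w(X)(\mathbb 1\{Y\le\hat q_\tau\}-\tau)]\big|\le\|w\|_k\ \mathbb E\sqrt{\hat\lambda_d}.$$

The proof is in Appendix A.4. For a Gaussian kernel on a bounded subset of $\mathbb R^s$, truncating the Taylor series of the exponential at degree $r$ gives a kernel of rank at most $(r+1)^s$ with uniform error $O(2^{-r})$. So any polynomially small coverage error on the unit ball of the RKHS costs $O((\log n)^s/n)$ in integrated risk.

## 5 Optimization algorithm

**Scales.** For a step function $f$ and a dyadic interval $I$ with $|I|\ge2/M$ and halves $I^-,I^+$, let $f[I]=\int_{I^-}f-\int_{I^+}f$. If $f$ has mean zero, its Haar expansion is
$$f=\sum_I f[I]\,\frac{\mathbb 1_{I^-}-\mathbb 1_{I^+}}{|I|}.$$
The terms with $|I|=b_l:=2^{-l}$ form *scale $l$* of $f$, for $0\le l<D$. Define
$$\|f\|_l=\Big(\sum_I(b_l/|I|)^{8.2}\,f[I]^8\Big)^{1/8}=b_l^{1.025}\,\|f\|_0 .$$
We use the parameters
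$$\gamma=\tfrac1{40},\qquad\eta=2^{-14},\qquad\theta_l=\eta\,b_l^{1.05},\qquad\alpha_l=\tfrac{\eta}{20}\,b_l^{1.9},\qquad\varepsilon=\tfrac dN,\qquad\Lambda=1+\tfrac1{p\sqrt\varepsilon}.$$

**State.** The *pool* $S$ contains the points that have no rule yet, and $m=|S|$. At each scale $l$, a point $j\in S$ carries two quantities:

- a damping factor $\omega_j^l$, initially $1$;
- an *account* $a_j^l$, initially $0$, which is a mean-zero step function made of scales $l$ and higher.

Write $\boldsymbol a_j=(a_j^l)_l$ and $a_j=\sum_la_j^l$. With $^+$ denoting the pseudo-inverse, set
$$G^l=\sum_{j\in S}\omega_j^l\phi_j\phi_j^\top,\qquad g_j^l=\phi_j^\top(G^l)^+\phi_j,\qquad\sigma_j^l=\min(\alpha_l,g_j^l),\qquad\kappa_j^l=b_l^{3/4}\sigma_j^l .$$
The potential of point $j$ is $\Psi_j(\boldsymbol a)=\sum_l\psi_j^l(\|a^l\|_l^8)$, where
$$\psi_j^l(u)=b_l^{-1/2}\Big[\big(u+(\kappa_j^l)^4\big)^{1/4}-\kappa_j^l\Big]+\frac u{\theta_l^8}. \tag{7}$$

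**Treating a point.** The following objects depend on the point $t\in S$ being treated. Its *depth* $L$ is the first $l$ with $\omega_t^l<1$, or $D$ if there is none. Its *cells* are the dyadic intervals $J$ of length $b_L$. Set
$$\rho=1+\frac{a_t}{1+\gamma},\qquad\rho(J)=\int_J\rho,\qquad\rho_J=\frac{\rho\,\mathbb 1_J}{\rho(J)}.$$
Let $\mathcal K_t$ be the polytope of rank rules in which every $\pi_z$ is a mixture of the densities $\rho_J$.

For such a mixture $f$, split $\xi=f-\rho$ into pieces $\xi^l$. For $l<L-1$, the piece $\xi^l$ is scale $l$ of $\xi$. The piece $\xi^{L-1}$ collects all the remaining scales, and $\xi^l=0$ for $l\ge L$. If $L=0$ then $\xi=0$, so $\xi=\sum_{l<L}\xi^l$ in all cases.

For $j\in S\setminus\{t\}$ and $l<L$, the transfer coefficients are
$$c_{jt}^l=\frac{\omega_j^l\,\phi_j^\top(G^l)^+\phi_t}{1-g_t^l},$$
and $c_{jt}^l=0$ for $l\ge L$. The updated accounts of $j$ are
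$$(T_{jt}f)^l=\lambda\big(a_j^l-(1+\gamma)\,c_{jt}^l\,\xi^l\big),\qquad\lambda=\Big(1-\frac\gamma{m-1}\Big)^{-1}. \tag{8}$$
The rule of $t$ is obtained from
$$\underset{\pi\in\mathcal K_t}{\text{minimize}}\ \ \max_{z\in\mathbb N_M}\ \Big\{(1+\gamma)\,r_t(\pi,z)+B\Lambda\sum_{j\in S\setminus\{t\}}\Psi_j(T_{jt}\pi_z)\Big\}, \tag{9}$$
where $B\ge1$ is a universal constant fixed in Lemma A.5.

**Algorithm 1** (Balanced joint quantile prediction). Insert the test point at a uniformly random position among the observations, and put all $N$ points in $S$. Repeat the following round. As soon as the test point has a rule, stop and predict by (3).

1. If $m=1$, *retire* the remaining point. Retiring $j$ means removing it from $S$ with the constant rule $\pi_z=1+a_j$.
2. While $(\omega_j^l)^2g_j^l>\alpha_l$ for some $j\in S$ and some $l$, halve that $\omega_j^l$.
3. Draw $t\in S$. The test point has probability $(1+\gamma)/m$, and the other points share the rest equally.
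4. Give $t$ a rule $\pi$ that solves (9) to within $1/M$.
5. Read the label $z_t$, replace each other $\boldsymbol a_j$ by $T_{jt}\pi_{z_t}$, and remove $t$ from $S$.
6. Retire every $j\in S$ with $\|a_j^l\|_l>\theta_l$ for some $l$.

Problem (9) is convex. Indeed $T_{jt}$ is affine, and $(\|a\|_l^8+\kappa^4)^{1/4}$ is the square of an $\ell_8$ norm of an affine function of $a$. The problem has at most $M^2$ variables and is solved at most $n$ times. By Lemma A.1 below, step 2 performs $O(N\log^2N)$ halvings in total.

## 6 Conclusion

Non-crossing and the exact quantile property under $d$ reweightings together cost $\Theta(d/(n+d))$ in integrated pinball risk. The lower bound already holds for the quantile property alone, so forbidding crossing affects only the constant.

The result has limits. As in conformal prediction, coverage is averaged over the sample and the randomization. The predictions are computed separately for each test input and need not be smooth in that input. Our constant is very large, and we report no experiments. Finding a practical algorithm with the same rate is open, as is the optimal dependence on $p$ in (6).

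## A Detailed proofs

The letter $C$ denotes a universal constant that may change from line to line. In Lemmas A.1–A.4 it does not depend on $B$.

### A.1 Transfer coefficients

**Lemma A.1.** *A factor $\omega_j^l$ is halved only when it exceeds $\alpha_l$, so step 2 terminates. While $j$ is in the pool, $\sigma_j^l$ never decreases. After step 2, for every $l$,*
$$\sum_{j\in S}\sigma_j^l\le4d,\qquad\#\{j\in S:\omega_j^l<1\}\le4d/\alpha_l, \tag{10}$$
$$(c_{jt}^l)^2\le4\alpha_l\sigma_j^l,\qquad\sum_{t\in S\setminus\{j\}}(c_{jt}^l)^2\le4\sigma_j^l. \tag{11}$$
*If $l$ is smaller than the depth of $t$, then $\sum_{j\in S\setminus\{t\}}c_{jt}^l\phi_j=\phi_t$.*

*Proof.* Drop the index $l$. The leverages $\omega_jg_j$ are at most $1$ and sum to $\operatorname{rank}G\le d$. Thus $\omega_j^2g_j>\alpha$ forces $\omega_j>\alpha$.

Halvings and removals decrease $G$ in the semi-definite order. Therefore $g_j=\sup_u(2u^\top\phi_j-u^\top Gu)$ never decreases, and neither does $\sigma_j$.

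If $\omega_j<1$, then $(2\omega_j)^2g_j>\alpha$ held just before its last halving, and so it still holds. Hence $\omega_jg_j>\alpha/4$, which gives the second bound in (10). It also shows that $\sigma_j\le4\omega_jg_j$ for every $j$, which gives the first.

Now let $\omega_t=1$. After step 2 we have $g_t\le\alpha\le1/2$, and $\omega_j^2g_j\le\sigma_j$ for all $j$. The identity
$$\phi_t=GG^+\phi_t=g_t\phi_t+\sum_{j\ne t}\omega_j(\phi_j^\top G^+\phi_t)\,\phi_j$$
proves the last claim. By Cauchy–Schwarz, $c_{jt}^2\le4\omega_j^2g_jg_t\le4\alpha\sigma_j$. Finally,
$$\sum_{t:\,\omega_t=1}(\phi_j^\top G^+\phi_t)^2\le\phi_j^\top G^+GG^+\phi_j=g_j,$$
which gives the second bound in (11), since $c_{jt}=0$ when $\omega_t<1$. ∎

### A.2 Accounts

A *random cell* of $t$ is a cell $J$ drawn with probability $\rho(J)$. Note that $\mathbb E\rho_J=\rho$.

**Lemma A.2.** *Throughout the algorithm, $\|a_j^l\|_l\le2\theta_l$ and*
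$$\|a_j\|_0\le1,\qquad\sup|a_j|\le\tfrac12,\qquad\sup_v\Big|\int_0^va_j\Big|\le\sum_l\|a_j^l\|_l. \tag{12}$$
*In particular $\rho$ and $1+a_j$ are probability densities. For a random cell $J$ of $t$ and $\xi=\rho_J-\rho$,*
$$\|\xi^l\|_l\le5,\qquad\sum_I(b_l/|I|)^{8.2}\big(\mathbb E\,\xi^l[I]^2\big)^4\le Cb_l^3. \tag{13}$$

*Proof.* Suppose that $\|a_j^l\|_l\le2\theta_l$ for all $l$. Since $\sum_lb_l^{0.025}\le60$,
$$\|a_j\|_0\le\sum_l2\eta\,b_l^{0.025}\le120\eta,\qquad\sup|a_j|\le\sum_lb_l^{-1}\,b_l^{1.025}\,\|a_j\|_0\le7200\eta\le\tfrac12 .$$
The primitive of $(\mathbb 1_{I^-}-\mathbb 1_{I^+})/|I|$ is supported on $I$ and bounded by $1/2$. Since $a_j^l$ has only scales $k\ge l$, its primitive is bounded by
$$\tfrac12\sum_{k\ge l}(b_k/b_l)^{1.025}\,\|a_j^l\|_l\le\|a_j^l\|_l.$$
This proves (12).

Next suppose that (12) holds for $t$, so that $\frac12\le\rho\le\frac32$ and $\|\rho-1\|_0\le1$. Fix $l<L$, since otherwise $\xi^l=0$.

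For $|I|=b_l$ we have $\rho_J[I]=\pm\mathbb 1\{J\subset I\}$, hence $\mathbb E\,\xi[I]^2\le\frac32b_l$. Also $\sum_{|I|=b_l}|\xi[I]|\le\int|\xi|\le2$. So scale $l$ contributes at most $2^8$ to $\|\xi^l\|_l^8$, and at most $(3/2)^4b_l^3$ to the sum in (13).

Higher scales occur only when $l=L-1$. An interval $I$ of such a scale lies in a single cell $J_I$, with $\rho(J_I)\ge b_l/4$, and
$$\xi[I]=\rho[I]\left(\frac{\mathbb 1\{J=J_I\}}{\rho(J_I)}-1\right).$$
Thus $|\xi[I]|\le4|\rho[I]|/b_l$ and $\mathbb E\,\xi[I]^2\le4\rho[I]^2/b_l$. Since $\sum_I(b_l/|I|)^{8.2}\rho[I]^8\le b_l^{8.2}$, these scales contribute at most $4^8$ and $4^4b_l^{4.2}$ respectively. As $2^8+4^8\le5^8$, (13) follows.

It remains to prove the first claim. At the start of each round, $\|a_j^l\|_l\le\theta_l$ for all $j\in S$, by the initialization or by step 6. So (13) holds in that round, and by convexity $\|\xi^l\|_l\le5$ for every mixture of the $\rho_J$. By (11), $|c_{jt}^l|\le2\alpha_l\le\theta_l/10$. After the update (8), the norm is therefore at most $\frac{40}{39}\big(1+\frac{41}{40}\cdot\frac12\big)\theta_l\le2\theta_l$. ∎

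The function $\psi_j^l$ in (7) is increasing and concave, vanishes at $0$, and is non-increasing in $\kappa_j^l$. Concavity gives, for $A\ge1$ and $u,y\ge0$,
$$\psi_j^l\big(Au+y(\kappa_j^l)^4\big)\le A\,\psi_j^l(u)+y\Big(\tfrac14b_l^{-1/2}\kappa_j^l+\frac{(\kappa_j^l)^4}{\theta_l^8}\Big)\le A\,\psi_j^l(u)+Cy\,b_l^{1/4}\sigma_j^l. \tag{14}$$
The last step uses $(\kappa_j^l)^4\le b_l^3\alpha_l^3\sigma_j^l\le b_l^{8.7}\sigma_j^l$ and $\theta_l^8=\eta^8b_l^{8.4}$.

Put $s_j=\sum_lb_l^{1/4}\sigma_j^l$. By (10), $\sum_{j\in S}s_j\le Cd$.

**Lemma A.3.** *After step 2, for each $j\in S$,*
$$\sum_{t\in S\setminus\{j\}}\mathbb E\,\Psi_j(T_{jt}\rho_J)\le\big(m-\tfrac12\big)\Psi_j(\boldsymbol a_j)+Cs_j,$$
*where in each term $J$ is a random cell of $t$.*

*Proof.* Fix $l$ and write $a,\sigma,\kappa,c_t$ for $a_j^l,\sigma_j^l,\kappa_j^l,c_{jt}^l$. Let $k=m-1$ and $\beta_I=(b_l/|I|)^{8.2}$. Draw $t$ uniformly in $S\setminus\{j\}$, then a random cell of $t$, and set $\zeta=-(1+\gamma)c_t\xi^l$. Then $\mathbb E\zeta=0$.

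Let $v_I=k\,\mathbb E\,\zeta[I]^2=(1+\gamma)^2\sum_tc_t^2\,\mathbb E[\xi^l[I]^2\mid t]$. Minkowski's inequality, (11) and (13) give
$$\Big(\sum_I\beta_Iv_I^4\Big)^{1/4}\le Cb_l^{3/4}\sum_tc_t^2\le C\kappa .$$
Since $\alpha_l\le b_l$, (11) and (13) also give
$$k\,\mathbb E\|\zeta\|_l^8\le C\sum_tc_t^8\le C(\alpha_l\sigma)^3\sigma\le C\kappa^4 .$$

For real $x,y$ we have $(x+y)^8\le x^8+8x^7y+C(x^6y^2+y^8)$. Apply this with $x=a[I]$ and $y=\zeta[I]$, and take expectations. Young's inequality bounds $Cx^6v_I$ by $x^8/8$ plus a constant multiple of $v_I^4$. Summing with weights $\beta_I$,
$$\mathbb E\|a+\zeta\|_l^8\le\Big(1+\frac1{8k}\Big)\|a\|_l^8+\frac{C\kappa^4}k .$$

Now $\lambda^8\le(1-8\gamma/k)^{-1}\le1+\frac1{4k}$, and $(1+\frac1{4k})(1+\frac1{8k})\le1+\frac1{2k}$. Jensen's inequality and (14) yield
$$\mathbb E\,\psi_j^l\big(\|\lambda(a+\zeta)\|_l^8\big)\le\Big(1+\frac1{2k}\Big)\psi_j^l(\|a\|_l^8)+\frac{Cb_l^{1/4}\sigma}k .$$
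Multiply by $k$ and sum over $l$. ∎

### A.3 Value of one round

For $t\in S$, let $\delta_t=b_L+\sum_l\|a_t^l\|_l$.

**Lemma A.4.** *Let the label $Z$ have a law $P$ on $\mathbb N_M$ with all $P_z>0$. There are a rule $\pi\in\mathcal K_t$ and a random cell $J$ of $t$, coupled with $Z$, such that $\pi_Z=\mathbb E[\rho_J\mid Z]$ and*
$$\mathbb E\,r_t(\pi,Z)\le4\delta_t^2+\delta_t/p+5/M .$$

*Proof.* Let $F_z=P_1+\dots+P_z$, with $F_0=0$, and let $H$ be the distribution function of $\rho$. Take $U$ uniform on $(0,1)$. Set $Z=z$ when $U\in(F_{z-1},F_z]$, and let $J$ be the cell containing $H^{-1}(U)$. Then $J$ is a random cell. Define $\pi_z=\mathbb E[\rho_J\mid Z=z]$. Both $J$ and $Z$ are non-decreasing in $U$, so $\pi\in\mathcal K_t$.

By (12), $\rho_J$ is supported in $[U-\delta_t,U+\delta_t]$. Hence $\Pi_s(\tau)=\mathbb 1\{\tau>F_{s-1}\}$ whenever $|\tau-F_{s-1}|>\delta_t+P_s$.

By (4), the expected loss of $\pi$ at level $\tau$ is
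$$\frac{\tau\,\mathbb EZ}M+\frac1M\sum_s\Pi_s(\tau)(F_{s-1}-\tau).$$
The function $q\mapsto\mathbb E\,\ell_\tau(Z/M-q)$ equals $\tau\,\mathbb EZ/M$ at $0$ and has slope $F_{s-1}-\tau$ on $(\frac{s-1}M,\frac sM)$. So the expected loss of $h_\tau(x_t)$ is at least
$$\frac{\tau\,\mathbb EZ}M+\frac1M\sum_s\mathbb 1\{\tau>F_{s-1}\}(F_{s-1}-\tau).$$
The $s$-th terms of these two sums differ by at most $\delta_t+P_s$, and only on an interval of levels of length $2(\delta_t+P_s)$. By (1),
$$\mathbb E\,r_t(\pi,Z)\le\frac1M\sum_s\Big[2(\delta_t+P_s)^2+\frac{\delta_t+P_s}p\Big]\le4\delta_t^2+\frac{\delta_t}p+\frac5M.\qquad∎$$

Let $\Psi=\sum_{j\in S}\Psi_j(\boldsymbol a_j)$ and $e=\sqrt\varepsilon/p+7/M$. Let $V_t$ be the objective of (9) at the rule that step 4 would give to $t$.

**Lemma A.5.** *There are universal constants $B,B'\ge1$ such that, after step 2,*
$$\frac1m\sum_{t\in S}V_t\le e+B\Lambda\Big(\Psi+\frac{\gamma B'd}m\Big).$$

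*Proof.* The $M$ functions inside the maximum in (9) are convex and continuous on the polytope $\mathcal K_t$. By the minimax theorem, the optimal value is the supremum, over laws $P$ of the label, of the minimal $P$-average of these functions. By continuity we may restrict to laws with positive entries.

Given such a law, use the rule of Lemma A.4. Since $\pi_Z=\mathbb E[\rho_J\mid Z]$ and $\Psi_j\circ T_{jt}$ is convex,
$$\mathbb E\,\Psi_j(T_{jt}\pi_Z)\le\mathbb E\,\Psi_j(T_{jt}\rho_J),$$
and the right side does not depend on $P$. Using $\delta_t\le(\delta_t^2/\sqrt\varepsilon+\sqrt\varepsilon)/2$ and allowing for the tolerance $1/M$, we get
$$V_t\le e+5\Lambda\delta_t^2+B\Lambda\sum_{j\ne t}\mathbb E\,\Psi_j(T_{jt}\rho_J). \tag{15}$$

By (7), $b_l^{-1/2}\|a_t^l\|_l^2\le\psi_t^l(\|a_t^l\|_l^8)+b_l^{1/4}\sigma_t^l$. Cauchy–Schwarz then gives $\delta_t^2\le C\big(b_L^2+\Psi_t(\boldsymbol a_t)+s_t\big)$. By (10), the sum of $b_L^2$ over $t\in S$ is at most
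$$\sum_{l<D}b_l^2\,\frac{4d}{\alpha_l}+\frac m{M^2}\le Cd .$$
Hence $\sum_t\delta_t^2\le C_1(\Psi+d)$ for a universal $C_1\ge1$. By Lemma A.3, there is a universal $C_2$ such that
$$\sum_t\sum_{j\ne t}\mathbb E\,\Psi_j(T_{jt}\rho_J)\le\big(m-\tfrac12\big)\Psi+C_2d .$$
Average (15) over $t$, and take $B=10C_1$ and $B'=(C_2+1)/\gamma$. ∎

### A.4 Upper bound

*Proof of Theorem 4.1.* By Lemma A.2, every rule produced is a rank rule, so the prediction never crosses.

**Step 1: a reference process.** Fix a list of $N$ labeled points. Run the rounds of Algorithm 1 on it, but draw $t$ uniformly in step 3 and continue until the pool is empty. Each point $i$ receives a rule $\pi^i$.

Maintain a number $\nu$, initially $1$. A drawn point $t$ receives the weight $\nu_t=(1+\gamma)\nu$, after which $\nu$ is replaced by $\nu/\lambda$. A retired point $j$ receives the weight $\nu_j=\nu$.

Suppose that $i$ is the test point. Until $i$ receives its rule, its label is not read, and Algorithm 1 differs from the reference process only in the law of the draws. Drawing $i$ is $1+\gamma$ times as likely under Algorithm 1. For any other point the ratio of probabilities is $(m-1-\gamma)/(m-1)=1/\lambda$. The likelihood ratio of the whole path is thus $\nu_i$. So the rule $\hat\pi$ returned by Algorithm 1 satisfies
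$$\mathbb E\,F(\hat\pi)=\mathbb E_{\rm ref}\big[\nu_i\,F(\pi^i)\big]\quad\text{for every bounded }F. \tag{16}$$

**Step 2: balance.** We claim that the reference process maintains
$$\sum_{i\notin S}\nu_i\,\phi_i\,(\pi^i_{z_i}-1)+\nu\sum_{j\in S}\phi_j\,a_j=0. \tag{17}$$
This holds initially, and a retirement moves one term from the second sum to the first.

When $t$ is drawn, let $\xi=\pi^t_{z_t}-\rho$. Since $(1+\gamma)(\pi^t_{z_t}-1)=a_t+(1+\gamma)\xi$, the term of $t$ increases by $\nu(1+\gamma)\phi_t\,\xi$. By (8) and Lemma A.1, the other terms decrease in total by
$$\nu(1+\gamma)\sum_{l<L}\sum_{j\ne t}c_{jt}^l\,\phi_j\,\xi^l=\nu(1+\gamma)\phi_t\,\xi .$$
This proves (17). Once the pool is empty, integrating (17) over $(0,\tau]$ gives (5).

**Step 3: regret.** Let $\Phi=B\Lambda\nu(\Psi+B'd)$ while $S\ne\emptyset$, and $\Phi=0$ afterwards. Initially $\Phi=BB'\Lambda d$. We examine each way in which $\Phi$ changes.

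- The numbers $\sigma_j^l$ only increase, and this cannot increase $\Phi$.
- A point retired in step 6 has $\Psi_j\ge1$ by (7), and the retirement in step 1 sets $\Phi$ to zero. In both cases $\Phi$ drops by at least $\nu$, which is at least $\nu_jr_j(\pi^j,z_j)$.
- When $t$ is drawn, the new value $\Phi'$ satisfies, whatever the label,
$$\nu_t\,r_t(\pi^t,z_t)+\Phi'\le\nu V_t+BB'\Lambda d\,\nu\,(1-\gamma/m),$$
because $\nu/\lambda\le\nu(1-\gamma/m)$. By Lemma A.5, the average of the right side over $t$ is at most $\Phi+\nu e\le\Phi+e$.

There are fewer than $N$ draws, so
$$\mathbb E_{\rm ref}\sum_{i=1}^N\nu_i\,r_i(\pi^i,z_i)\le BB'\Lambda d+Ne. \tag{18}$$

**Step 4: exchangeability.** Given the list formed at the start of Algorithm 1, the position of the test point is uniform. By (16), the conditional expectation of $w(X)(\mathbb 1\{Y\le\hat q_\tau\}-\tau)$ given the list equals
$$\frac1N\sum_iw(x_i)\,u_i,\qquad u_i=\mathbb E_{\rm ref}\big[\nu_i\big(\Pi^i_{z_i}(\tau)-\tau\big)\big]\in[-1,1]. \tag{19}$$
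By (5), $\sum_i\phi_iu_i=0$, which proves (2).

The pinball loss is $1$-Lipschitz, so replacing $z_i/M$ by $y_i$ changes each regret by at most $2/M$. By (16) and (18),
$$R_\mu(\hat q)-R_\mu(h)\le BB'\Lambda\varepsilon+e+\frac2M=BB'\Big(\varepsilon+\frac{\sqrt\varepsilon}p\Big)+\frac{\sqrt\varepsilon}p+\frac9M .$$
Since $1/M\le\varepsilon\le d/n$, this proves (6). ∎

*Proof of Corollary 4.3.* The proof above applies to any vectors $\phi_i$ computed from the list of inputs. The vector $u$ in (19) is then orthogonal to the constants and to the $d-1$ leading eigenvectors of the Gram matrix $\boldsymbol K$. Since $\|u\|_{\ell_2}^2\le N$, the reproducing property gives
$$\Big|\frac1N\sum_iw(x_i)u_i\Big|\le\frac{\|w\|_k}N\sqrt{u^\top\boldsymbol Ku}\le\|w\|_k\sqrt{\hat\lambda_d}.$$
Take expectations. ∎

### A.5 Lower bound

*Proof of Theorem 4.2.* Let $P_0$ be the law under which $Y$ is uniform and independent of $X$. Let $Q_k$ be the prediction at $x_k$, and set $e_k^2=\mathbb E_0(Q_k-\tau)^2$. Under $P_0$, the excess loss of a prediction $q\in[0,1]$ is $(q-\tau)^2/2$. So the excess risk at level $\tau$ is $\frac1{2d}\sum_ke_k^2$.

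Let $P_k$ agree with $P_0$, except that at $x_k$ the response has density $1+\vartheta(\mathbb 1\{y\le\tau\}-\tau)$. The corresponding distribution function $F$ is $2$-Lipschitz, and $F(\tau)=\tau+\vartheta v$. The likelihood ratio of the $n$ observations has second moment $(1+\vartheta^2v/d)^n\le\exp(1/4)$ under $P_0$. The coverage assumption and Cauchy–Schwarz give
$$\frac{v\vartheta}2\ \ge\ \mathbb E_kF(Q_k)-\tau\ \ge\ v\vartheta-2\,\mathbb E_k|Q_k-\tau|\ \ge\ v\vartheta-2\exp(1/8)\,e_k .$$
Hence $e_k\ge v\vartheta/5$ for every $k$, which proves the first claim.

If $\mathcal W$ has dimension $d$, there are points $x_1,\dots,x_d$ whose feature vectors are linearly independent. On these points, $\mathcal W$ contains the indicator of each $x_k$. So (2) implies the coverage assumption at every level. Taking $h_\tau\equiv\tau$ and using $\int_0^1\tau^2(1-\tau)^2\,d\tau=1/30$ gives the lower bound on $\Delta(n,\mathcal W)$. The upper bound follows from Theorem 4.1 and the trivial bound $\Delta(n,\mathcal W)\le1$. ∎
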